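\documentclass[aip,preprint]{revtex4-1}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\tT}{\tilde{T}}
\begin{document}

\title{The Shortest Denoising Window for Effective Dynamics with an Unknown Period}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A moving average over one period turns a trajectory of a periodically forced system $\dot x=\eps F(t,x)$ into a trajectory of the averaged system, up to $\cO(\eps^2)$. This filter must know the period, although the system is hidden. We determine the best accuracy of any filter, linear or not, whose window has a fixed length $\ell$, when the period is only known to lie in a compact set. For smooth vector fields with bounded derivatives, continuous records and sufficiently small noise, the worst-case distance to the nearest normal-form trajectory has the exact order $\eps^{1+\lfloor \ell/W\rfloor}$. Here $W$ is the supremum of the Fine--Wilf length $T+\tT-\gcd(T,\tT)$ over pairs of candidate periods. Each order of accuracy thus costs one period of data if the period is known, and twice the largest period if it ranges over a fixed interval. For the interval $[T-\delta,T]$ we find the exact order uniformly in $0\le\delta\le T/2$. Convolution filters of bounded gain obey a different law, and on a fixed interval of periods they gain no order at all.
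\end{abstract}

\maketitle

\begin{quotation}
Smoothing a measured signal can reveal the slow equations behind a fast oscillation. The usual recipe is to average over exactly one cycle, but an experimenter who does not know the equations may not know the cycle either. We ask how much data a filter must then see at once. For periodically forced systems with arbitrary smooth wave forms, we answer this question in the worst case. Any fixed interval of uncertainty in the period doubles the required window. A nonlinear fit succeeds with the doubled window, and pairs of systems with identical records show that no method succeeds with less.
\end{quotation}

\section{Introduction}

Equation discovery for oscillatory data often aims at the slow dynamics alone \cite{bdk,mbb}. Kiran \cite{kiran} recently explained why denoising serves this aim. For a $T$-periodic system in the standard form of averaging, the centered moving average of length $T$ produces data that are $\cO(\eps^2)$ close to a trajectory of the averaged system. Under a restricted isometry condition, sparse regression on these data returns the averaged coefficients to the same precision.

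How far can this result be improved? Could a better filter reach $\eps^3$ with the same window, or $\eps^2$ with a shorter one? And what remains if the period, which belongs to the hidden system, is not known exactly?

Earlier work gives partial answers. When the period is known, the discrete averaging of Gelfreich and Vieiro \cite{gv1,gv2} builds an autonomous approximation with error $\cO(\eps^{m+1})$ from $m$ iterates of a near-identity map, such as the period map. Spline theory shows that a linear kernel of approximation order $m$ needs a support of $m$ grid steps, and describes the extremal kernels \cite{moms}. These results do not limit nonlinear filters, and they take the period as given.

For unknown frequencies, Chen, Cheng and Wu \cite{ccw} separate a trend from slowly modulated oscillations, up to a model bias of first order. Ostrovskii \cite{ostrovskii}, continuing work of Juditsky and Nemirovski, gives near-minimax denoisers for solutions of unknown linear recurrences of a given order. Sharp lengths appear in the theorem of Fine and Wilf \cite{finewilf}: continuous functions with periods $T$ and $\tT$ that agree on an interval of length $T+\tT-\gcd(T,\tT)$ agree everywhere. That theorem concerns exactly periodic functions. We know of no earlier result that gives the shortest window for a prescribed order of averaging among all filters.

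In this paper we prove that the Fine--Wilf length is the exact cost of each order. We also determine how the accuracy passes from the known-period to the unknown-period law, and what is lost by insisting on a convolution filter. Two classical ideas enter the proofs. The first is the principle of optimal recovery \cite{mr} that the best error is governed by pairs of objects with the same data. The second is the reciprocity between the two series expansions of a rational function (Sec.~4.2 of Ref.~\onlinecite{stanley}), which we use to construct such pairs.

\section{Problem Setup}

We observe a solution of
\begin{equation}\label{system}
\dot x=\eps F(t,x),\qquad x\in\mathbb{R}^N,\quad N\ge1,
\end{equation}
where $F$ is $T$-periodic in $t$ and may depend on $\eps$. The period is only known to belong to a compact set $\cT\subset(0,\infty)$. The records $x^{\obs}$ and $\dot x^{\obs}$ differ from $x$ and $\dot x$ by at most $\nu$ at every time. We write $|\cdot|$ for the maximum norm.

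A \emph{filter with window $\ell$} is any rule that computes a state $y(t)$ and a velocity $v(t)$ from the two records on $[t-\ell/2,t+\ell/2]$. It may use $t$, $\eps$, $\nu$ and $\cT$, and it need not be linear or continuous. The window stays fixed as $\eps\to0$. Throughout, we put
\begin{equation}
k=1+\lfloor \ell/\max\cT\rfloor .
\end{equation}

\subsection{Averaging Theory}

Let $G(x)=T^{-1}\int_0^TF(t,x)\,dt$. We use the higher-order averaging theorem (Sec.~2.9 of Ref.~\onlinecite{svm}) with the zero-mean choice of integration constants. If $F$ has enough bounded derivatives and $\eps$ is small, there are a field $g(z)$ and a function $u(t,z)$, periodic in $t$ with period $T$ and mean zero, such that $u$ and $(g-G)/\eps$ are bounded in $C^{2k+1}$. Moreover, every solution of Eq.~(\ref{system}) satisfies
\begin{equation}\label{averaging}
x(t)=z(t)+\eps u(t,z(t))+\cO(\eps^k),\qquad |t|\le 2L/\eps,
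\end{equation}
for some solution of the normal form $\dot z=\eps g(z)$. The constants depend only on $k$, $N$, $L$ and the bounds on $F$ and $T$.

\subsection{Accuracy of a Filter}

Normal forms are not unique, and a lower bound should not penalize a filter for choosing a different one. We therefore fix a large constant $\Lambda$ and call $z$ an \emph{effective trajectory} of $x$ if, for some field $g$,
\begin{equation}\label{effective}
\dot z=\eps g(z),\qquad \|g-G\|_{C^k}\le\Lambda\eps,\qquad |z(0)-x(0)|\le\Lambda\eps .
\end{equation}
The freedom in $z(0)$ is needed even for the moving average. For $\dot x=\eps\sin(2\pi t/T)$, that filter returns the constant $x(0)+\eps T/(2\pi)$.

The error of a filter on a time interval $J$ is
\begin{equation}
\cE_J=\sup_{T,\,F,\,x,\,\text{noise}}\ \inf_{z}\ \sup_{t\in J}\big(|y(t)-z(t)|+|v(t)-\dot z(t)|\big),
\end{equation}
where $z$ ranges over the effective trajectories of $x$. The trivial filter $y=x^{\obs}$, $v=0$ has error $\cO(\eps+\nu)$.

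\subsection{Regression-based Denoising}

Let $\cP_m$ be the space of polynomials of degree at most $m$, which we call \emph{trends}. The \emph{oscillations} of order $m$ and period $T$ form the space
\begin{equation}
\cZ_m(T)=\Big\{\sum_{i=0}^{m-1}t^iq_i(t):\ q_i\text{ continuous, $T$-periodic, of mean zero}\Big\}.
\end{equation}
Vector-valued functions are treated componentwise. At time $t$, the \emph{trend-fitting filter of order $m$} chooses $\hat T\in\cT$, $\hat\Pi\in\cP_m$ and $\hat q\in\cZ_m(\hat T)$ that minimize
\begin{equation}\label{fit}
\sup_{|s|\le\ell/2}\big|x^{\obs}(t+s)-\hat\Pi(s)-\hat q(s)\big|
\end{equation}
to within $\eps^{m+1}$. It returns $y(t)=\hat\Pi(0)$ and $v(t)=\hat\Pi'(0)$. It does not use $\dot x^{\obs}$.

\section{Main Results: An Informal Overview}

In this section the noise is negligible and all errors are worst-case errors. The hypotheses are listed in Sec.~\ref{formal}.

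\subsection{One Fine--Wilf Length per Order}

Let $\gcd(T,\tT)$ be the largest $d>0$ such that $T/d$ and $\tT/d$ are integers, and let it be $0$ if $T/\tT$ is irrational. Put
\begin{equation}
w(T,\tT)=T+\tT-\gcd(T,\tT),\qquad W=\sup_{T,\tT\in\cT}w(T,\tT).
\end{equation}
The smallest possible error has order $\eps^{1+\lfloor\ell/W\rfloor}$. The trend-fitting filter attains it, whether or not $\hat T$ is close to the true period.

For a known period, $W=T$. Hence the window in Ref.~\onlinecite{kiran} cannot be shortened, and its accuracy $\eps^2$ cannot be improved with any window shorter than $2T$. If $\cT$ is an interval of positive length, then $W=2\max\cT$.

\subsection{From a Known to an Unknown Period}

The jump from $T$ to $2T$ is resolved by letting the uncertainty shrink with $\eps$. For $\cT=[T-\delta,T]$, the smallest error has order
\begin{equation}
\eps^{\lceil k/2\rceil}(\eps+\delta)^{\lfloor k/2\rfloor}.
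\end{equation}
Successive periods of data thus gain the factors $\eps+\delta$ and $\eps$ in alternation; see Table~\ref{table}. In particular, a one-period window gives accuracy $\eps^2$ only if the period is known to within $\cO(\eps)$.

\begin{table}[ht]
\caption{Order of the smallest worst-case error for noise-free data. The largest candidate period is $T$. The last column concerns convolution filters of bounded gain, and the other columns concern all filters.\label{table}}
\begin{ruledtabular}
\begin{tabular}{lcccc}
Window & Known period & Uncertainty $\delta$ & Fixed interval & Fixed interval, convolution\\
\hline
$0<\ell<T$ & $\eps$ & $\eps$ & $\eps$ & $\eps$\\
$T\le\ell<2T$ & $\eps^2$ & $\eps(\eps+\delta)$ & $\eps$ & $\eps$\\
$2T\le\ell<3T$ & $\eps^3$ & $\eps^2(\eps+\delta)$ & $\eps^2$ & $\eps$\\
$3T\le\ell<4T$ & $\eps^4$ & $\eps^2(\eps+\delta)^2$ & $\eps^2$ & $\eps$\\
$4T\le\ell<5T$ & $\eps^5$ & $\eps^3(\eps+\delta)^2$ & $\eps^3$ & $\eps$\\
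\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{The Cost of Linearity}

A convolution kernel has to remove the harmonics of all candidate periods at once, whereas the error of a nonlinear fit involves only two periods at a time. For convolution filters of bounded gain, $W$ is replaced by the density of the set of all harmonics,
\begin{equation}
D=\lim_{R\to\infty}\frac{\#\big(\Xi\cap(0,R]\big)}{R},\qquad \Xi=\{j/T:\ j\in\mathbb{Z}\setminus\{0\},\ T\in\cT\}.
\end{equation}
For example, $\cT=\{3,4,5\}$ has $W=8$ and $D=10$. Every infinite $\cT$ has $D=\infty$.

\section{Illustrative Example}

Take $\cT=\{2,3\}$, so that $W=4$. Let $\beta$ be a smooth pulse of integral one, supported in a short interval $[-\eta,\eta]$. The equations
\begin{equation}
\dot x=\eps\sum_{j\in\mathbb{Z}}\beta(t-2j),\qquad \dot x=\eps\sum_{j\in\mathbb{Z}}\beta(t-3j)
\end{equation}
coincide for $|t|\le2-\eta$, where only one pulse is visible. Their averaged velocities are $\eps/2$ and $\eps/3$. A window shorter than $W$ therefore leaves an error of order $\eps$.

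For the next order, consider the pulse heights
\begin{equation}
a_j=\begin{cases}3j/2,& j\text{ even},\\ 0,& j\text{ odd},\end{cases}
\qquad
\tilde a_j=\begin{cases}0,& j\equiv0 \pmod 3,\\ j-1,& j\equiv1 \pmod 3,\\ j+1,& j\equiv2 \pmod 3.\end{cases}
\end{equation}
For $j=-3,\dots,3$, both sequences read $0,-3,0,0,0,3,0$. The two pulse trains $\sum_j a_j\beta(t-j)$ and $\sum_j\tilde a_j\beta(t-j)$ therefore agree for $|t|\le4-\eta$. Each has the form $tf_1(t)+f_0(t)$ with periodic $f_0$ and $f_1$. In the first case the period is $2$ and $f_1$ has mean $3/4$. In the second the period is $3$ and the mean is $2/3$. The two systems
\begin{equation}
\dot x_1=\eps,\qquad \dot x_2=\eps\big(x_1f_1(t)+\eps f_0(t)\big),\qquad x(0)=0,
\end{equation}
thus have the same record for $|t|\le4-\eta$. To leading order, their averaged equations are $\dot z_2=\frac34\eps z_1$ and $\dot z_2=\frac23\eps z_1$. The effective trajectories differ by $\eps^2t^2/24$, up to an affine function of $t$ and $\cO(\eps^3)$. A window shorter than $2W$ therefore leaves an error of order $\eps^2$.

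\section{Formal Statements\label{formal}}

\subsection{Technical Assumptions}

\textbf{[A1]} The field $F$ has a period $T\in\cT$ and satisfies $\|F\|_{C^r(\mathbb{R}\times\mathbb{R}^N)}\le B$. Here $B\ge2$ is fixed, and $r$ is any fixed integer that is large enough, in terms of $k$, for the averaging theorem.

\textbf{[A2]} The records are available in continuous time. The noise is measurable, bounded by $\nu\ge0$, and otherwise arbitrary.

\textbf{[A3]} The constants $\ell,L>0$ are fixed. The constant $\Lambda$ is fixed and large enough that the normal-form trajectory given by the averaging theorem is effective.

In one statement we replace [A1] by a class whose period drifts with the state.

\textbf{[A4]} The system is
\begin{equation}\label{drift}
\dot\theta=\omega(x)+\eps f(\theta,x),\qquad \dot x=\eps F(\theta,x),
\end{equation}
where $f$ and $F$ are $1$-periodic in $\theta$ and bounded by $B$ in $C^r$, with $r$ large enough in terms of $k$. We assume $T-\delta\le1/\omega\le T$, and that the derivatives of $\omega$ of orders $1,\dots,r$ are bounded by $B\delta$. The phase $\theta$ is not observed, and $G$ is the mean of $F$ over $\theta$.

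All statements hold for sufficiently small $\eps$. The constants $c,C>0$ do not depend on $\eps$, $\nu$, $\delta$ or the filter. Upper bounds are proved on the long interval $[0,L/\eps]$, and lower bounds already on $[0,L]$.

\subsection{One Fine--Wilf Length per Order}

\begin{theorem}\label{main}
Assume {\rm[A1]--[A3]}, and let $m=\lfloor\ell/W\rfloor$.
\begin{enumerate}
\item The trend-fitting filter of order $m$ satisfies $\cE_{[0,L/\eps]}\le C(\eps^{m+1}+\nu)$.
\item Every filter with window $\ell$ satisfies $\cE_{[0,L]}\ge c\eps^{m+1}$, even if $\nu=0$.
\item If $\nu=\eps^n$ for an integer $1\le n\le m$, every filter with window $\ell$ satisfies $\cE_{[0,L]}\ge c\nu$.
\end{enumerate}
\end{theorem}

At the noise level $\nu=\eps^2$ of Ref.~\onlinecite{kiran}, the best error therefore has order $\eps$ for $\ell<W$, and order $\eps^2$ for every fixed $\ell\ge W$.

\subsection{From a Known to an Unknown Period}

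\begin{theorem}\label{crossover}
Assume {\rm[A1]--[A3]} with $\cT=[T-\delta,T]$, where $T$ is fixed and $0\le\delta\le T/2$. Put
\begin{equation}
\rho=\eps^{\lceil k/2\rceil}(\eps+\delta)^{\lfloor k/2\rfloor},\qquad k=1+\lfloor\ell/T\rfloor .
\end{equation}
\begin{enumerate}
\item Some filter with window $\ell$ satisfies $\cE_{[0,L/\eps]}\le C(\rho+\nu)$. This also holds with {\rm[A4]} in place of {\rm[A1]}.
\item Every filter with window $\ell$ satisfies $\cE_{[0,L]}\ge c\rho$, even if $\nu=0$.
\end{enumerate}
\end{theorem}

\subsection{The Cost of Linearity}

A \emph{convolution filter of bounded gain} is a filter with $y=K_\eps*x^{\obs}$, where $K_\eps$ is a real measure on $[-\ell/2,\ell/2]$ whose total variation stays bounded as $\eps\to0$. We place no condition on $v$.

\begin{theorem}\label{linear}
Assume {\rm[A1]--[A3]}, and let $m=\lfloor\ell/D\rfloor$, so that $m=0$ if $\cT$ is infinite.
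\begin{enumerate}
\item Some convolution filter of bounded gain satisfies $\cE_{[0,L/\eps]}\le C(\eps^{m+1}+\nu)$.
\item Every convolution filter of bounded gain satisfies $\liminf_{\eps\to0}\eps^{-m-1}\cE_{[0,L]}>0$, even if $\nu=0$.
\end{enumerate}
\end{theorem}

\subsection{Reconstruction without the Period}

The passage from trajectories to coefficients follows Ref.~\onlinecite{kiran}. Fix a library of Lipschitz functions $\Phi_1,\dots,\Phi_M$ of the state, and take times $t_1,\dots,t_P\in[0,L/\eps]$. For a curve $z$, let $\Psi(z)$ be the matrix with entries $P^{-1/2}\Phi_j(z(t_l))$. Fix a component $i$, and let $V$ have the entries $P^{-1/2}v_i(t_l)$.

\begin{corollary}\label{recovery}
In the setting of Theorem~\ref{main}, let $(y,v)$ be the output of the trend-fitting filter, let $g$ and $z$ be as in Eq.~(\ref{averaging}), and put $\sigma=\eps^{m+1}+\nu$. Suppose that an $s$-sparse vector $\mathbf c$ with $\|\mathbf c\|_1=\cO(1)$ satisfies $\eps g_i=\sum_j\mathbf c_j\Phi_j+\cO(\sigma)$ at the points $z(t_l)$. Suppose also that the restricted isometry constant of order $2s$ of $\Psi(z)$ is at most a fixed number below $\sqrt2-1$. Then, for a large enough constant $C_1$ and small $\sigma$, every solution of
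\begin{equation}
\min\|\hat{\mathbf c}\|_1\quad\text{subject to}\quad\|\Psi(y)\hat{\mathbf c}-V\|_2\le C_1\sigma
\end{equation}
satisfies $\|\hat{\mathbf c}-\mathbf c\|_2=\cO(\sigma)$.
\end{corollary}

\section{Conclusion}

When the period is known, the one-period moving average has the best order of accuracy that its window allows. Each further order costs one more period. When the period lies in a fixed interval, each order costs twice the largest period, and convolution filters of bounded gain cannot reach it.

The lower bounds concern the worst system and the worst time. Those for arbitrary filters on noise-free data use wave forms that are smooth but not analytic, so they do not cover forcing with a known finite number of harmonics. They also do not prevent one from estimating a constant period from a much longer record, which amounts to using a longer window. On the constructive side, we have not studied discrete sampling or the cost of computing the fits.

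\appendix

\section{Trends and Oscillations}

Write $(S_sf)(t)=f(t-s)$ and $\Delta_s=1-S_s$, and let $\mu_T$ be the uniform probability density on $[-T/2,T/2]$. We use two elementary facts.

\textbf{(F1)} Every element of $\cZ_m(T)$ has a primitive in $\cZ_m(T)$. Indeed, let $q$ be periodic with mean zero, and let $q^{[l]}$ be its $l$-th periodic primitive of mean zero. Then $t^iq(t)$ has the primitive
\begin{equation}\label{primitive}
\sum_{l=0}^i(-1)^l\frac{i!}{(i-l)!}\,t^{i-l}q^{[l+1]}(t).
\end{equation}
Convolution with $\mu_T$ takes a difference with step $T$ of this primitive and divides it by $T$. It therefore maps $\cZ_m(T)$ into $\cZ_{m-1}(T)$, and $\mu_T^{*m}$ annihilates $\cZ_m(T)$.

\textbf{(F2)} Convolution with a compactly supported measure of mass one acts on polynomials as $1+\sum_{i\ge1}c_i\partial^i$, where the $c_i$ are given by its moments. It preserves degrees and leading coefficients. On $\cP_n$, this map and its inverse are bounded in terms of $n$, the support and the total variation.

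\begin{lemma}\label{unique}
Let $m\ge1$, $\Pi\in\cP_m$, $q\in\cZ_m(T)$ and $\tilde q\in\cZ_m(\tT)$. Then, uniformly for $T,\tT\in\cT$,
\begin{equation}
\max_{0\le i\le m}|\Pi^{(i)}(0)|\le C\sup_{|s|\le m\,w(T,\tT)/2}|\Pi(s)+q(s)-\tilde q(s)| .
\end{equation}
\end{lemma}

\emph{Proof.} If $T/\tT$ is irrational, put $\kappa=\mu_T*\mu_{\tT}$. Otherwise let $d=\gcd(T,\tT)$. Then $\mu_T=\mu_d*\pi$ and $\mu_{\tT}=\mu_d*\tilde\pi$, where $\pi$ and $\tilde\pi$ are centered uniform measures on $T/d$ and $\tT/d$ points with spacing $d$. In this case put $\kappa=\mu_d*\pi*\tilde\pi$.

In both cases $\kappa$ is a probability measure on a centered interval of length $w(T,\tT)$. It is the convolution of $\mu_T$ with a probability measure, and likewise for $\mu_{\tT}$. By (F1), $K=\kappa^{*m}$ annihilates $q$ and $\tilde q$. Since $\mu_T'$ has total variation $2/T$, the derivative $K^{(i)}$ is a measure of total variation at most $(2/T)^i$ for $i\le m$. Now
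\begin{equation}
(K*\Pi)^{(i)}(0)=\big(K^{(i)}*(\Pi+q-\tilde q)\big)(0),
\end{equation}
and (F2) gives the claim. $\square$

The next lemma hides a trend between two oscillations. A \emph{shift polynomial} is a finite real combination of the operators $S_s$. Its \emph{spread} is the length of the shortest interval containing the shifts $s$ that occur.

\begin{lemma}\label{hide}
Let $a,b,p\ge1$ be integers. Let $A$ and $\tilde A$ be shift polynomials such that
\begin{equation}\label{bezout}
R=A\Delta_{\tT}^b-\tilde A\Delta_T^a
\end{equation}
has spread at most $\lambda$. Let $\beta$ be smooth, of integral one, and supported in an interval of length $\eta<aT+b\tT-\lambda$. Then there are a polynomial $\Pi$ and smooth $q\in\cZ_a(T)$, $\tilde q\in\cZ_b(\tT)$ such that $\Pi+q=\tilde q$ on an interval of length $aT+b\tT-\lambda-\eta$. Moreover,
\begin{equation}\label{trend}
S_{(aT+b\tT)/2}\big(\mu_T^{*a}*\mu_{\tT}^{*b}*\Pi\big)=\frac{1}{T^a\tT^b}\,R\Big(\beta*\frac{t^{p+a+b-1}}{(p+a+b-1)!}\Big).
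\end{equation}
Translating $\beta$ translates the interval.
\end{lemma}

\emph{Proof.} The polynomial $c_a(j)=(j+1)\cdots(j+a-1)/(a-1)!$ vanishes at the integers $-a<j<0$. Hence $E_{T,a}=\sum_{j\in\mathbb{Z}}c_a(j)S_{jT}$ equals $E^+_{T,a}-E^-_{T,a}$, where
\begin{equation}
E^+_{T,a}=\sum_{j\ge0}c_a(j)S_{jT},\qquad E^-_{T,a}=-\sum_{j\le-a}c_a(j)S_{jT}.
\end{equation}
These are the expansions of $(1-S_T)^{-a}$ in ascending and descending powers. Thus $E^+_{T,a}$ inverts $\Delta_T^a$ on functions that vanish near $-\infty$, and $E^-_{T,a}$ inverts it on functions that vanish near $+\infty$. All sums below are locally finite.

Put $f=E_{T,a}A\beta$ and $\tilde f=E_{\tT,b}\tilde A\beta$. By Eq.~(\ref{bezout}),
\begin{equation}
f-\tilde f=h_+-h_-,\qquad h_\pm=E^\pm_{T,a}E^\pm_{\tT,b}R\beta .
\end{equation}
Let $R\beta$ be supported in $[s_0,s_0+\lambda+\eta]$. Then $h_+$ vanishes for $t\le s_0$, and $h_-$ vanishes for $t\ge s_1$, where $s_1=s_0+\lambda+\eta-aT-b\tT$. Let $I_+$ and $I_-$ denote integration from $-\infty$ and from $+\infty$. The function
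\begin{equation}
H=I_+^ph_+-I_-^ph_-
\end{equation}
vanishes on $[s_1,s_0]$ and satisfies $H^{(p)}=f-\tilde f$.

In the sum defining $f$, substitute $j=(t-(t-jT))/T$ in $c_a(j)$ and expand. This gives
\begin{equation}\label{expand}
f(t)=\sum_{i<a}t^if_i(t),
\end{equation}
where each $f_i$ is the $T$-periodization of a polynomial multiple of $A\beta$. Remove the means of the $f_i$, apply Eq.~(\ref{primitive}) $p$ times, and call the result $q$. Define $\tilde q$ from $\tilde f$ in the same way. The $p$-th derivative of $\Pi=H-q+\tilde q$ is a polynomial, so $\Pi$ is a polynomial. On $[s_1,s_0]$ we have $\Pi+q=\tilde q$.

By (F1), the left side of Eq.~(\ref{trend}) is unchanged if $\Pi$ is replaced by $H$. On functions that vanish near $\mp\infty$, convolution with $S_{T/2}\mu_T$ equals $T^{-1}\Delta_TI_\pm$. The left side is therefore
\begin{equation}
T^{-a}\tT^{-b}\big(I_+^{p+a+b}-I_-^{p+a+b}\big)R\beta .
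\end{equation}
On compactly supported functions, $I_+^n-I_-^n$ is convolution with $t^{n-1}/(n-1)!$. This proves Eq.~(\ref{trend}). $\square$

\section{Systems with a Prescribed Record}

\begin{lemma}\label{realize}
There is $\alpha>0$ with the following property. Let $T\in\cT$, $1\le n\le k$, and
\begin{equation}\label{signal}
\xi(t)=\sum_{i=0}^n\gamma_i\eps^it^i+\sum_{i=0}^{k-1}\eps^{i+1}t^iq_i(t),
\end{equation}
where $|\gamma_i|\le\alpha$ and the $q_i$ are smooth and $T$-periodic with $\|q_i\|_{C^{r+1}}\le\alpha$. Then a system satisfying {\rm[A1]} has a solution equal to $(\eps t+\xi(t),0,\dots,0)$ for $|t|\le1/\eps$. Every effective trajectory of this solution satisfies
\begin{equation}\label{rigid}
\Big|\frac{d^n}{dt^n}\big(z_1(t)-\eps t\big)-n!\,\gamma_n\eps^n\Big|\le C\eps^{n+1},\qquad 0\le t\le L .
\end{equation}
\end{lemma}

\emph{Proof.} Fix a smooth compactly supported function $\chi$ with $\chi=1$ on $[-1,1]$, and put
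\begin{equation}
U_0(\zeta)=\zeta+\chi(\zeta)\sum_i\gamma_i\zeta^i,\qquad U(t,\zeta)=U_0(\zeta)+\eps\chi(\zeta)\sum_i\zeta^iq_i(t).
\end{equation}
For small $\alpha$, both maps are diffeomorphisms of $\mathbb{R}$ in $\zeta$. Define $F=(F_1(t,x_1),0,\dots,0)$ by
\begin{equation}
F_1(t,U(t,\zeta))=\partial_\zeta U(t,\zeta)+\chi(\zeta)\sum_i\zeta^iq_i'(t).
\end{equation}
Then $\|F_1-1\|_{C^r}\le C\alpha$, so [A1] holds for small $\alpha$. The last term equals $\eps^{-1}\partial_tU$. Hence $x_1(t)=U(t,\eps t)$ is a solution, and it has the stated form.

We have $U=U_0+\cO(\eps)$ together with all $\zeta$-derivatives, and each $q_i'$ has mean zero. Thus $G=G_0+\cO(\eps)$ in $C^k$, where $G_0=(U_0'\circ U_0^{-1},0,\dots,0)$. The curve $Z_0(\tau)=(U_0(\tau),0,\dots,0)$ solves $Z_0'=G_0(Z_0)$.

Let $g$ and $z$ satisfy Eq.~(\ref{effective}). Then $g=G_0+\cO(\eps)$ in $C^k$. For $0\le t\le L$, both $z(t)$ and $Z_0(\eps t)$ are within $\cO(\eps)$ of $x(0)$. Consequently,
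\begin{equation}
z^{(n)}(t)=\eps^n\big((g\cdot\nabla)^{n-1}g\big)(z(t))=\eps^nZ_0^{(n)}(\eps t)+\cO(\eps^{n+1}),
\end{equation}
which gives Eq.~(\ref{rigid}). $\square$

\begin{lemma}\label{twopoint}
Let $\xi$ and $\tilde\xi$ be as in Lemma~\ref{realize}, with the same $n$ and with periods $T,\tT\in\cT$. Fix $0<h\le L$. Suppose that, for some admissible noise, the two solutions have the same records on $[-\ell/2,\ell/2+h]$. Then every filter with window $\ell$ satisfies
\begin{equation}
\cE_{[0,L]}\ge c\,\eps^n\big(|\gamma_n-\tilde\gamma_n|-C\eps\big).
\end{equation}
\end{lemma}

\emph{Proof.} Take any effective trajectories $z$ and $\tilde z$ of the two solutions. By the mean value theorem for differences, there is $t_*\in[0,h]$ with
\begin{equation}
(h/n)^n\big|(z_1-\tilde z_1)^{(n)}(t_*)\big|=\big|\Delta_{h/n}^n(z_1-\tilde z_1)(h)\big|\le2^n\sup_{[0,h]}|z-\tilde z| .
\end{equation}
Equation~(\ref{rigid}) bounds the left side from below, uniformly in $z$ and $\tilde z$. The filter returns the same $y$ on $[0,h]$ for both solutions, so the triangle inequality gives the claim. $\square$

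\section{Proof of Theorem 1}

Since $W\ge\max\cT$, we have $m+1\le k$.

\subsection{Proof of Theorem 1, item (1)}

Let $z$ be as in Eq.~(\ref{averaging}), and fix $t\in[0,L/\eps]$. Let $\Pi$ be the Taylor polynomial of degree $m$ of $s\mapsto z(t+s)$. Its remainder on the window is $\cO(\eps^{m+1})$.

For fixed $\vartheta$, expand $s\mapsto\eps u(\vartheta,z(t+s))$ to degree $m-1$. The remainder is again $\cO(\eps^{m+1})$, and the coefficients are $T$-periodic in $\vartheta$ with mean zero. Setting $\vartheta=t+s$, we obtain $q\in\cZ_m(T)$ with
\begin{equation}\label{local}
x^{\obs}(t+s)=\Pi(s)+q(s)+\cO(\eps^{m+1}+\nu),\qquad |s|\le\ell/2 .
\end{equation}
The triple $(T,\Pi,q)$ competes in Eq.~(\ref{fit}). Hence $\Pi-\hat\Pi+q-\hat q=\cO(\eps^{m+1}+\nu)$ on the window.

If $m\ge1$, we have $\ell\ge m\,w(T,\hat T)$. Lemma~\ref{unique} then bounds $|y(t)-z(t)|$ and $|v(t)-\dot z(t)|$ by $C(\eps^{m+1}+\nu)$. If $m=0$, then $q=\hat q=0$, $v=0$ and $\dot z=\cO(\eps)$, which gives the same bound. $\square$

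\subsection{Proof of Theorem 1, item (2)}

Put $a=m+1$, so that $\ell<aW$. Choose $T,\tT\in\cT$, $0<h\le L$ and $\eta>0$ with
\begin{equation}
\ell+4h\le a\,w(T,\tT)-2\eta,
\end{equation}
and let $d=\gcd(T,\tT)$. We first construct an operator $R$ of the form (\ref{bezout}), with $b=a$, that has spread at most $ad+\eta$ and lowers the degree of polynomials by exactly $a$.

Suppose that $d>0$, and put $X=S_d$. The greatest common divisor of the polynomials $(1-X^{T/d})^a$ and $(1-X^{\tT/d})^a$ is $(1-X)^a$. By B\'ezout's identity, $R=\Delta_d^a$ has the required form.

Suppose that $d=0$. Two consecutive remainders in the Euclidean algorithm give a basis $d_1,d_2$ of the group $T\mathbb{Z}+\tT\mathbb{Z}$ with $0<d_1,d_2<\eta/(2a)$. The shift polynomials with shifts in this group are the Laurent polynomials in $X_1=S_{d_1}$ and $X_2=S_{d_2}$. Those whose coefficients sum to zero form an ideal $\mathfrak a$. It is generated by $1-X_1$ and $1-X_2$, and also by $\Delta_T$ and $\Delta_{\tT}$.

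Let $R$ be the Taylor polynomial of total degree $2a-1$ of $\Delta_{\tT}^a$ at $(X_1,X_2)=(1,1)$. Its spread is at most $\eta$, and $R-\Delta_{\tT}^a\in\mathfrak a^{2a}$. Each generator $\Delta_T^i\Delta_{\tT}^{2a-i}$ of $\mathfrak a^{2a}$ is divisible by $\Delta_T^a$ or by $\Delta_{\tT}^a$, so $R$ has the form (\ref{bezout}). Elements of $\mathfrak a^{2a}$ lower degrees by at least $2a$, so $R$ lowers them by exactly $a$.

Now apply Lemma~\ref{hide} with $b=a$ and $p=1$, and center the interval at $0$. We obtain $\Pi+q=\tilde q$ for $|t|\le\ell/2+2h$. By Eq.~(\ref{trend}) and (F2), $\Pi$ has degree exactly $a$. For a small constant $\alpha_1>0$, the functions
\begin{equation}
\xi=\alpha_1\eps^a(\Pi+q),\qquad \tilde\xi=\alpha_1\eps^a\tilde q
\end{equation}
have the form (\ref{signal}) with $n=a$. Here $\gamma_a$ is a nonzero constant and $\tilde\gamma_a=0$. The noise-free records coincide on $[-\ell/2,\ell/2+h]$, so Lemma~\ref{twopoint} gives $\cE_{[0,L]}\ge c\eps^{m+1}$. $\square$

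Both vector fields constructed here depend smoothly on $\eps$ at $\eps=0$. The systems thus have the standard form $\dot x=\eps F^1+\eps^2F^{[2]}$ used in Ref.~\onlinecite{kiran}.

\subsection{Proof of Theorem 1, item (3)}

Take $\xi=\gamma\eps^nt^n$ and $\tilde\xi=0$. For a small constant $\gamma>0$, both $|\xi|$ and $|\dot\xi|$ are at most $\nu$ on $[-\ell/2,\ell/2+L]$. Admissible noise can cancel them there, and Lemma~\ref{twopoint} applies. $\square$

\section{Proof of Theorem 2}

Put $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. Then $a+b=k$, $b\le a\le b+1$, and $\rho=\eps^a(\eps+\delta)^b\ge\eps^k$.

\subsection{Proof of Theorem 2, item (1)}

It suffices to treat [A4]. A system with period $\tT\in\cT$ takes the form (\ref{drift}) with $\theta=t/\tT$, after a change of the constant $B$.

We use the averaging theorem for one fast phase (Sec.~6.1 of Ref.~\onlinecite{akn}). A near-identity change of $(\theta,x)$, with $x=z+\eps u(\phi,z)$ and $u$ of mean zero in $\phi$, brings Eq.~(\ref{drift}) to the form
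\begin{equation}\label{truncated}
\dot\phi=\Omega(z),\qquad \dot z=\eps g(z),
\end{equation}
up to remainders $\cO(\eps^{k+1})$. The functions $u$, $(g-G)/\eps$ and $(\Omega-\omega)/\eps$ are bounded in $C^{2k+1}$. On $|t|\le2L/\eps$, dropping the remainders changes $z$ by $\cO(\eps^k)$ and $\phi$ by $\cO(\eps^{k-1})$. Hence $x$ is within $\cO(\eps^k)$ of a \emph{model signal}
\begin{equation}
X(s)=z(s)+\eps u(\phi(s),z(s)),
\end{equation}
where $(\phi,z)$ solves Eq.~(\ref{truncated}).

For $k=1$ the trivial filter suffices, so let $k\ge2$. Among the model signals of all systems in the class, our filter chooses one that minimizes the uniform distance to $x^{\obs}(t+\cdot)$ on the window, to within $\eps^k$. It returns $z(0)$ and $\dot z(0)$ of that signal. A time shift of the true model signal competes in this minimization. It therefore suffices to prove, for any two model signals, that
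\begin{equation}\label{stability}
|z(0)-\tilde z(0)|+|\dot z(0)-\dot{\tilde z}(0)|\le C\Big(\rho+\sup_{|s|\le\ell/2}|X-\tilde X|\Big).
\end{equation}

Write $z(s)=Z(\eps s)$, and let $\tau(\zeta)=1/\omega(Z(\zeta))$ be the local period. Define
\begin{equation}
(\mathcal M f)(s)=\int_{-1/2}^{1/2}f\big(s+\sigma\tau(\eps s)\big)\,d\sigma .
\end{equation}
Define $\tilde\tau$ and $\tilde{\mathcal M}$ from the second signal, and put $\mathcal K=\mathcal M^{a-1}\tilde{\mathcal M}^{b}$. Each of the $k-1$ factors averages over a centered interval of length at most $T$ with smooth endpoints, and so gains one derivative. Since $(k-1)T\le\ell$,
\begin{equation}\label{smoothing}
|(\mathcal Kf)^{(i)}(0)|\le C\sup_{|s|\le\ell/2}|f|,\qquad 0\le i\le k-1 .
\end{equation}

Next, consider a function $h(\phi(s),\eps s)$, where $h(\vartheta,\zeta)$ is $1$-periodic in $\vartheta$ with mean zero. Averaging it with the width $\tau_*\in\{\tau,\tilde\tau\}$ gives $h_*(\phi(s),\eps s)$, where
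\begin{equation}
\begin{split}
h_*(\vartheta,\zeta)&=\int_{-1/2}^{1/2}h\big(\vartheta+\psi(\sigma,\zeta),\,\zeta+\eps\sigma\tau_*(\zeta)\big)\,d\sigma,\\
\psi(\sigma,\zeta)&=\tau_*(\zeta)\int_0^\sigma\Omega\big(Z(\zeta+\eps\sigma'\tau_*(\zeta))\big)\,d\sigma' .
\end{split}
\end{equation}
The function $h_*$ again has mean zero in $\vartheta$. If $\tau_*=\tau$, then $\psi-\sigma=\cO(\eps)$. If $\tau_*=\tilde\tau$, then $\psi-\sigma=\cO(\eps+\delta)$ by [A4]. Both estimates hold with $2k$ derivatives in $\zeta$. Subtracting $\int_{-1/2}^{1/2}h(\vartheta+\sigma,\zeta)\,d\sigma=0$ and using the mean value theorem, we find for $p<2k$ that
\begin{equation}
\|h_*\|_{C^p}\le C\|h\|_{C^{p+1}}\times\begin{cases}\eps,&\tau_*=\tau,\\ \eps+\delta,&\tau_*=\tilde\tau.\end{cases}
\end{equation}

Start from $h(\vartheta,\zeta)=\eps u(\vartheta,Z(\zeta))$ and apply this estimate $k-1$ times. It follows that $\mathcal K(X-z)$ and its first $k-1$ derivatives are $\cO(\rho)$. Exchanging the roles of the signals, those of $\mathcal K(\tilde X-\tilde z)$ are $\cO(\eps^{b+1}(\eps+\delta)^{a-1})$. This is also $\cO(\rho)$, because $b+1\ge a$.

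Finally, let $\Pi\in\cP_{k-1}$ be the Taylor polynomial of $z-\tilde z$ at $0$. Its remainder on the window is $\cO(\eps^k)$. By Eq.~(\ref{smoothing}) and the preceding paragraph, the numbers $(\mathcal K\Pi)^{(i)}(0)$, $0\le i\le k-1$, are bounded by the right side of Eq.~(\ref{stability}). The linear map from $\cP_{k-1}$ to these numbers differs by $\cO(\eps)$ from the one with the constant widths $\tau(0)$ and $\tilde\tau(0)$. By (F2), it has a uniformly bounded inverse for small $\eps$. This proves Eq.~(\ref{stability}). $\square$

\subsection{Proof of Theorem 2, item (2)}

If $k=1$ or $\delta\le\eps$, then $\rho\le C\eps^k$, and the claim follows from Theorem~\ref{main} for the set $\{T\}$. Assume $k\ge2$ and $\delta>\eps$. Since $\ell<kT$, we can fix $0<h\le L$, $\eta>0$ and $0<\delta_0\le\min(1,T/2)$ with
\begin{equation}
\ell+4h\le kT-2k\delta_0-\eta .
\end{equation}
Replacing $\delta$ by $\min(\delta,\delta_0)$ shrinks $\cT$ and changes $\rho$ by a bounded factor. We may thus assume $\eps<\delta\le\delta_0$, and it suffices to prove the bound with $\rho_0=\eps^a\delta^b$ in place of $\rho$.

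\emph{Choice of the degree.} Let $Q\ge1$ be a constant, to be fixed below, and let $\eps<1/Q$. Define the integer $n$ by $Q\eps^{n+1}<\rho_0\le Q\eps^n$. Since $\eps^k\le\rho_0\le\eps$, we have $1\le n\le k$. The number $\rho_1=\min(\rho_0,\eps^n)$ satisfies
\begin{equation}\label{rhoone}
\rho_1\ge\rho_0/Q,\qquad \rho_1\ge Q\eps^{n+1}.
\end{equation}

\emph{The hidden trend.} Put $\tT=T-\delta$ and
\begin{equation}
\Gamma=\Delta_T-\Delta_{\tT}=S_{\tT}\Delta_\delta,\qquad R=\Gamma^{k-1}.
\end{equation}
The spread of $R$ is $(k-1)\delta$. Every monomial of degree $a+b-1$ in $\Delta_T$ and $\Delta_{\tT}$ is divisible by $\Delta_T^a$ or by $\Delta_{\tT}^b$. Hence Eq.~(\ref{bezout}) holds with $A$ and $\tilde A$ homogeneous of degrees $a-1$ and $b-1$ in these two operators. We write them as
\begin{equation}
A=\sum_{i<a}A_i\Delta_T^{a-1-i}\Gamma^i,\qquad \tilde A=\sum_{i<b}\tilde A_i\Delta_{\tT}^{b-1-i}\Gamma^i,
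\end{equation}
where the numbers $A_i$ and $\tilde A_i$ depend only on $k$.

Apply Lemma~\ref{hide} with $p=n$ and a fixed pulse $\beta$, translated by a bounded amount to center the interval. Then $\Pi+q=\tilde q$ for $|t|\le\ell/2+2h$. The operator $R$ is a shifted difference of order $k-1$ with step $\delta$. By Eq.~(\ref{trend}) and (F2), $\Pi$ has degree $n$, its coefficients are $\cO(\delta^{k-1})$, and its leading coefficient is $\delta^{k-1}/(n!\,T^a\tT^b)$.

\emph{Size of the oscillations.} Pascal's rule gives $\Delta_TE_{T,i+1}=E_{T,i}$ for $i\ge1$. The function $f$ in the proof of Lemma~\ref{hide} is therefore
\begin{equation}
f=\sum_{i<a}A_iE_{T,i+1}\Gamma^i\beta .
\end{equation}
The function $\Gamma^i\beta$ has support in a fixed bounded set and is $\cO(\delta^i)$ in $C^{r+1}$. The $i$-th term contributes only to the powers $t^0,\dots,t^i$ in Eq.~(\ref{expand}). Since $\delta\le1$, we get $\|f_i\|_{C^{r+1}}\le C\delta^i$. Equation~(\ref{primitive}) never raises a power of $t$, so the coefficient of $t^i$ in $q$ is also $\cO(\delta^i)$ in $C^{r+1}$. The same holds for $\tilde q$.

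\emph{The two systems.} Put
\begin{equation}
\xi=\alpha_1\rho_1\delta^{1-k}(\Pi+q),\qquad \tilde\xi=\alpha_1\rho_1\delta^{1-k}\tilde q .
\end{equation}
The coefficients of the trend are at most $C\alpha_1\rho_1\le C\alpha_1\eps^n$. The oscillations contain only powers $t^i$ with $i\le a-1$, and for these
\begin{equation}
\rho_1\delta^{1-k}\delta^i\le\eps^{i+1}(\eps/\delta)^{a-1-i}\le\eps^{i+1}.
\end{equation}
Thus $\xi$ and $\tilde\xi$ have the form (\ref{signal}) for a small constant $\alpha_1$ that does not depend on $Q$. We have $\gamma_n\eps^n\ge c\rho_1$ and $\tilde\gamma_n=0$. Lemma~\ref{twopoint} gives
\begin{equation}
\cE_{[0,L]}\ge c\rho_1-C\eps^{n+1},
\end{equation}
with $c$ and $C$ independent of $Q$. Fix $Q\ge2C/c$. By Eq.~(\ref{rhoone}), $\cE_{[0,L]}\ge c\rho_0/(2Q)$. $\square$

\section{Proof of Theorem 3}

Since $D\ge\max\cT$, we again have $m+1\le k$.

\subsection{Proof of Theorem 3, item (1)}

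For $m=0$, take the trivial filter. Otherwise $\cT$ is finite, and we split it into classes of commensurable periods. In one class, write the periods as $a_id$ with integers $a_i$. Let $Q$ be the least common multiple of the polynomials $1+X+\dots+X^{a_i-1}$, normalized by $Q(1)=1$. The measure $Q(S_d)\mu_d$ has mass one and has each $\mu_{a_id}$ as a convolution factor. It is supported in an interval of length $d(1+\deg Q)$.

The number $1+\deg Q$ counts the roots of unity whose order divides some $a_i$. Hence $d(1+\deg Q)$ is the density of the harmonics of the class. Different classes have disjoint sets of harmonics. Convolving over the classes and centering, we obtain a measure $\kappa$ of mass one on $[-D/2,D/2]$ that has every $\mu_T$, $T\in\cT$, as a factor.

The derivatives of $\kappa^{*m}$ of orders $0,\dots,m$ are finite measures supported in the window. By (F1), they annihilate every $\cZ_m(T)$. By (F2), one linear combination of them acts on $\cP_m$ as the identity, and another acts as $\partial$. For a single period, these are kernels of the type described in Ref.~\onlinecite{moms}. Define $y$ and $v$ by convolving $x^{\obs}$ with the two combinations. The claim follows from Eq.~(\ref{local}). $\square$

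\subsection{Proof of Theorem 3, item (2)}

Put $n=m+1$, so that $\ell<nD$. Suppose that $\cE_{[0,L]}=o(\eps^n)$ along a sequence $\eps\to0$. After passing to a subsequence, $K_\eps$ converges weakly to a measure $K$ on $[-\ell/2,\ell/2]$.

Let $f=\gamma t^n+q$, where $q\in\cZ_n(T)$ has smooth coefficients and $T\in\cT$. Apply Lemma~\ref{realize} to $\xi=\alpha_1\eps^nf$, with $\alpha_1$ small, and to $\xi=0$. On $[0,L]$, the first components of the two filtered signals differ by $\alpha_1\eps^nK_\eps*f$. Taking $n$-th differences, using Eq.~(\ref{rigid}) and passing to the limit, we get
\begin{equation}
\Delta_h^n(K*f)(t)=n!\,\gamma h^n,\qquad 0<nh\le t\le L .
\end{equation}
Hence $(K*f)^{(n)}=n!\,\gamma$ on $(0,L)$.

Let $\hat K(\zeta)=\int e^{-2\pi i\zeta s}\,dK(s)$. The choice $f=t^n$ gives $\hat K(0)=1$. For $\zeta\in\Xi$, take the real and imaginary parts of $f=t^{n-1}e^{2\pi i\zeta t}$. Then
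\begin{equation}
e^{2\pi i\zeta t}\int(t-s)^{n-1}e^{-2\pi i\zeta s}\,dK(s)
\end{equation}
is a polynomial in $t$ on $(0,L)$. The integral is itself a polynomial in $t$, and $\zeta\ne0$, so it vanishes identically. Thus $\hat K$ has a zero of order at least $n$ at every point of $\Xi$.

The function $\hat K$ is entire and not identically zero. If $\cT$ is infinite, it has infinitely many zeros in a bounded set, which is impossible. If $\cT$ is finite, it has at least $(2nD+o(1))R$ zeros in the disc $|\zeta|\le R$, counted with multiplicity. Since $|\hat K(\zeta)|\le\|K\|e^{\pi\ell|\operatorname{Im}\zeta|}$, Jensen's formula gives
\begin{equation}
(2nD+o(1))R\le\frac1{2\pi}\int_0^{2\pi}\log|\hat K(Re^{i\vartheta})|\,d\vartheta\le2\ell R+\log\|K\| .
\end{equation}
This contradicts $\ell<nD$. $\square$

\section{Proof of Corollary 1}

The proof of Theorem~\ref{main}, item (1), shows that $y-z$ and $v-\dot z$ are $\cO(\sigma)$ for the trajectory $z$ of Eq.~(\ref{averaging}). The library is Lipschitz, so $\Psi(y)-\Psi(z)$ is $\cO(\sigma)$ in operator norm. For small $\sigma$, the restricted isometry constant of order $2s$ of $\Psi(y)$ therefore stays below a fixed number less than $\sqrt2-1$. Also, $\|\Psi(y)\mathbf c-V\|_2\le C_1\sigma$ for large $C_1$.

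By Theorem~1.2 of Cand\`es \cite{candes}, under this isometry condition an $\ell_1$ minimizer differs from any feasible $s$-sparse vector, in $\ell_2$ norm, by at most a constant times the tolerance. This gives the claim. $\square$

\end{document}
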